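\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\te}{\tilde e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{Non-orientable maps have no valence independent formula of finite order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maps on an orientable surface of positive genus are enumerated by a formula in the endpoints of the equilibrium measure and finitely many of their derivatives, and this formula is the same for all valences. We ask whether non-orientable surfaces have such formulas, perhaps with the projective plane or other surfaces admitted as extra data. They do not. When all valences are allowed, the non-orientable generating functions and their derivatives in any two fixed parameters are independent over the orientable generating functions and all of their derivatives. We then consider rooted maps in which every vertex has valence $j\geq 3$. We show that all non-orientable surfaces give the same algebraic function field, and we find its exact degree, which is exponential in $j$. The field is rational exactly when $j=3,4,6$. For even $j$ we compute its genus.
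\end{abstract}

\section{Introduction and statement of results}

\subsection{Background on valence independent formulas}

Let
\[
U(\lambda)=\frac12\lambda^2+\sum_{j=1}^d t_j\lambda^j .
\]
For $(x,t)$ near $(1,0)$, the one-cut equilibrium measure of the potential $U/x$ is described by two endpoints $\alpha_\pm=u\pm2\sqrt z$ and a polynomial $h$. Its density is $(2\pi x)^{-1}h(\lambda)\sqrt{(\alpha_+-\lambda)(\lambda-\alpha_-)}$. With $R(\lambda)=\sqrt{(\lambda-\alpha_-)(\lambda-\alpha_+)}\sim\lambda$, these data are determined by
\begin{equation}\label{y}
y(\lambda):=h(\lambda)R(\lambda)=U'(\lambda)-\frac{2x}{\lambda}+O(\lambda^{-2}),\qquad\lambda\to\infty .
\end{equation}
We use (\ref{y}) as the definition for all small complex $t$. At $t=0$ we have $u=0$, $z=x$ and $h=1$.

A map is a connected graph with at least one edge, embedded in a closed surface so that its faces are discs. Loops and multiple edges are allowed. To each surface we attach the series
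\begin{equation}\label{gf}
2\sum_{\mathfrak m}\frac{x^{\#\text{faces}}}{|\mathrm{Aut}\,\mathfrak m|}\prod_{j\geq1}(-jt_j)^{\#\,j\text{-valent vertices}},
\end{equation}
where $\mathfrak m$ runs over its maps up to homeomorphism. For the orientable surface of genus $g$ this is the usual free energy $e_g$. For the surface with $k\geq1$ crosscaps we call it $\te_k$. The number of maps on a fixed surface grows at most exponentially in the number of edges \cite{BC}, so for each $d$ these series converge near $(x,t)=(1,0)$.

Waters \cite{W1} expressed the Taylor coefficients of $h$ at $\alpha_\pm$ through $u,z$ and their $x$-derivatives. From this he obtained a formula for the torus which, in the normalization of \cite{EW}, reads
\[
e_1=\frac1{24}\log\frac{x^2(z_x^2-zu_x^2)}{z^2}.
\]
Such a formula is called valence independent, because it holds for every $d$ and contains no $t_j$. There is one for each $g\geq1$ \cite{W2,EW}. For maps with a single valence $j$, the rooted generating functions of the orientable surfaces are moreover rational in one parameter, namely $z$ for even $j$ and $u^2/z$ for odd $j$ \cite{EW}.

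\subsection{Background on non-orientable maps}

Let $Z$ be the formal integral of $\exp(-\tr U(M)/2\hbar)$ over real symmetric $N\times N$ matrices, and put $x=\hbar N$. Wick's theorem gives
\[
2\log\frac{Z(t)}{Z(0)}=\sum_{k\geq0}\hbar^{k-2}E_k,\qquad E_k=e_{k/2}+\te_k ,
\]
where $\te_0=0$, and $e_{k/2}=0$ for odd $k$.

Chekhov and Eynard \cite{CE} solved the loop equations of this model by a recursion in which the zeros of $h$ appear alongside the endpoints. The first terms were worked out in \cite{GM,BMS,Ma}. Chidambaram, Do{\l}\k{e}ga and Osuga \cite{CDO}, building on \cite{KO}, proved that the correlators are rational functions of a uniformizing variable attached to each boundary. These formulas suggest that $\te_k$ depends on more than the behavior of $h$ at the endpoints. They leave open whether the extra dependence cancels in combinations of several surfaces. They also do not determine whether the series can be parametrized rationally in the counting variable.

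On the combinatorial side, Gao \cite{G93} studied the algebraicity of degree restricted maps on general surfaces. For maps with no degree restriction, the non-orientable series need one square root more than the orientable ones \cite{AG,DL}. The same is seen in the formulas for triangulations of the projective plane and the Klein bottle \cite{G91,Be}. We know of no earlier determination of the degree or genus for general valence.

\subsection{Results}

Write $t_0=x$. By an \emph{orientable function} we mean a variable $t_j$, or a partial derivative of some $e_g$, $g\geq0$, of any order $\geq0$ and in any variables. Among these are $z=\partial_{t_1}^2e_0$, $u=-\partial_x\partial_{t_1}e_0$ and all their derivatives.

\begin{theorem}\label{T1}
Fix integers $0\leq a<b$. Let $F$ be a finite list of orientable functions. Let $G$ be a list of $\nu$ functions
\[
\partial_{t_a}^{\,l}\partial_{t_b}^{\,m}\,\te_k,\qquad k\geq1,\quad l,m\geq0,
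\]
with distinct triples $(k,l,m)$. For all sufficiently large $d$, the generic ranks of the Jacobian matrices with respect to $(x,t_1,\dots,t_d)$ satisfy
\[
\operatorname{rank}D(F,G)=\operatorname{rank}DF+\nu .
\]
\end{theorem}

Thus near a generic potential of large degree, $G$ can be moved through an open subset of $\C^\nu$ while $F$ stays fixed. In particular the functions $G$ are algebraically independent over the orientable functions. No formula of any kind, valid for all $d$, gives $\te_k$ in terms of finitely many $x$-derivatives of $u$, $z$ and the other $\te_{k'}$.

The theorem does not extend to three variables. We will check that
\begin{equation}\label{three}
\partial_{t_1}\left(\frac{4\partial_{t_1}^2\te_1+\partial_x\partial_{t_2}\te_1-2u\,\partial_x\partial_{t_1}\te_1}{z}\right)=2\,\partial_x^2\partial_{t_1}\te_1 .
\end{equation}
A relation of this type is expected from the BKP hierarchy \cite{vdL,BCD}, and we include it only to show sharpness.

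Our second result concerns $j$-regular maps, those in which every vertex has valence $j$. A map is rooted by choosing an oriented corner. Let $r_k(\xi)$ be the generating function of rooted $j$-regular maps on the surface with $k$ crosscaps. Here $\xi$ marks vertices if $j$ is even, and pairs of vertices if $j$ is odd. Put
\[
(n,D)=\left(\tfrac j2-1,\ \tfrac j2\right)\ \text{ for even }j,\qquad
(n,D)=\left(j-2,\ \tfrac{j(j-1)}2\right)\ \text{ for odd }j .
\]

\begin{theorem}\label{T2}
Let $j\geq3$ and $k\geq1$.
\begin{enumerate}
\item[(i)] The series $r_k$ is algebraic over $\C(\xi)$, of degree exactly $2^nD$.
\item[(ii)] The field $\mathcal F_j=\C(\xi,r_k)$ does not depend on $k$.
\item[(iii)] For odd $j$ the genus of $\mathcal F_j$ is at least $(j-3)/2$. For even $j$ it equals
\begin{equation}\label{genus}
1+(n-1)2^{n-3}-\frac1{2n}\sum_{m\mid n}\varphi(m)\,2^{n/m},
\end{equation}
where $\varphi$ is Euler's function.
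\item[(iv)] The curve $(\xi,r_k(\xi))$ has a rational parametrization if and only if $j\in\{3,4,6\}$.
\end{enumerate}
\end{theorem}

So for each fixed valence, any one non-orientable surface determines all the others by rational formulas.

\subsection{Examples}

Theorem \ref{T2} gives the following values, on every non-orientable surface.
\[
\begin{array}{c|cccccccc}
j&3&4&5&6&7&8&10&12\\ \hline
\text{degree}&6&4&80&12&672&32&80&192\\
\text{genus}&0&0&\geq1&0&\geq2&1&4&13
\end{array}
\]
Octavalent maps are thus enumerated by elliptic functions. For $j=6$ every $r_k$ is rational in the parameter $q$ defined by
\begin{equation}\label{six}
\xi=\tau(1-10\tau)^2,\qquad \frac1\tau=\frac1q+16+q+\frac{36q}{(1-q)^2}.
\end{equation}
For instance,
\[
r_1=\frac{1+11q}{(1-q)(1-10\tau)}-1=22\xi+864\xi^2+\cdots .
\]

\section{Calculation of correlators from loop equations}

This section puts the recursion of \cite{CE,Ma,CDO} in the form we need. Section 2.1 states the loop equations, and section 2.2 solves them by Lagrange interpolation at the zeros of $h$.

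\subsection{The loop equations}

Let $\Delta(\lambda)=-\sum_{j\geq1}\lambda^{-j-1}\partial_{t_j}$, and define
\[
W_{k,p}(\mu_1,\dots,\mu_p)=\Delta(\mu_1)\cdots\Delta(\mu_p)E_k ,
\]
with $x/\mu_1$ added when $(k,p)=(0,1)$. We set $t_j=0$ for $j>d$ after differentiating. These functions are symmetric, and analytic for small $t$ and large arguments.

The sum $W=\sum_k\hbar^kW_{k,1}$ is the expectation of $\hbar\tr(\lambda-M)^{-1}$. Integration by parts (compare \cite[Theorem 3.3]{BG} with $\beta=1$) gives
\begin{equation}\label{master}
W^2+2\hbar^2\Delta(\lambda)W-\hbar\,\partial_\lambda W=[U'W]_- ,
\end{equation}
where $[\cdot]_-$ keeps the negative powers of $\lambda$. Apply $\Delta(\mu)$ for each $\mu$ in a set $I$ of $p-1$ further variables. Since $W_{0,1}=(U'-y)/2$, for $(k,p)\neq(0,1)$ we obtain
\begin{equation}\label{loop}
y(\lambda)W_{k,p}(\lambda,I)=S_{k,p}(\lambda,I)+(\text{a polynomial in $\lambda$ of degree at most }d-3),
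\end{equation}
where
\begin{align}
S_{k,p}(\lambda,I)={}&\sideset{}{'}\sum_{\substack{k_1+k_2=k\\ I_1\sqcup I_2=I}}W_{k_1,1+|I_1|}(\lambda,I_1)\,W_{k_2,1+|I_2|}(\lambda,I_2)+2W_{k-2,p+1}(\lambda,\lambda,I)\nonumber\\
&-\partial_\lambda W_{k-1,p}(\lambda,I)+\sum_{\mu\in I}\partial_\mu\frac{W_{k,p-1}(\lambda,I\setminus\mu)-W_{k,p-1}(I)}{\lambda-\mu}.\label{S}
\end{align}
The prime omits terms containing $W_{0,1}$, and correlators with negative first index are zero. Every correlator in (\ref{S}) has a smaller value of $k+p$.

\subsection{Solution by interpolation}

Suppose that $d\geq3$, $t_d\neq0$, and that the zeros $\lambda_1,\dots,\lambda_{d-2}$ of $h$ are simple. They are large when $t$ is small. Put $\gamma=\sqrt z$ and
\[
\lambda=u+\gamma(T+T^{-1}),\qquad R=\gamma(T-T^{-1}),\qquad h=c\prod_{i=1}^{d-2}(1-s_iT)(1-s_iT^{-1}),
\]
with $|s_i|<1$. The correlators are initially defined for large $|T|$. Above $\lambda_i$ lie the point $P_i:T=1/s_i$, which is in this region, and the point $T=s_i$ on the second sheet. By (\ref{y}) the locally defined map $(x,t)\mapsto(u,\gamma,c,s)$ is injective. Both sides have dimension $d+1$, so its image is open.

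The two initial correlators are
\begin{gather}
W_{0,2}=\frac1{\lambda'(T_1)\lambda'(T_2)(T_1T_2-1)^2},\label{W02}\\
W_{1,1}=\partial_\lambda\Phi,\qquad\Phi(T)=\frac12\log(1-T^{-2})+\sum_i\log(1-s_iT^{-1}).\label{W11}
\end{gather}
The first is the standard planar formula \cite{Ey}. The second is equivalent to a formula of \cite{GM,BMS}, and is checked as follows. We have
\begin{equation}\label{WH}
\Phi(T)+\Phi(1/T)=\log y-\log(c\gamma)+\text{constant}.
\end{equation}
So $y\,\partial_\lambda\Phi-y'/2$ is invariant under $T\mapsto1/T$. Its only possible poles in $\C^*$ are simple poles at $\pm1$, which the invariance excludes. It is therefore a polynomial in $\lambda$. As $\partial_\lambda\Phi=O(\lambda^{-2})$, it follows that $\partial_\lambda\Phi$ solves (\ref{loop}) for $(k,p)=(1,1)$. It is also regular at each $P_i$, and regularity at these $d-2$ points determines the polynomial in (\ref{loop}).

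The same condition gives, for $k+p\geq3$,
\begin{equation}\label{rec}
W_{k,p}(\lambda,I)=\frac1{y(\lambda)}\Big(S_{k,p}(\lambda,I)-\sum_iS_{k,p}(P_i,I)\,\ell_i(\lambda)\Big),\qquad \ell_i(\lambda)=\frac{h(\lambda)}{h'(\lambda_i)(\lambda-\lambda_i)} .
\end{equation}

\begin{lemma}\label{rat}
For $(k,p)\neq(0,1)$, $W_{k,p}$ is $\gamma^{4-2k-3p}c^{2-k-p}$ times a rational function of $T_1,\dots,T_p$ and the $s_i$, symmetric in the $s_i$. Its denominator divides a product of factors
\[
T_m,\quad T_m\pm1,\quad T_m-s_i,\quad T_mT_{m'}-1,\quad s_i,\quad 1-s_is_l,\quad s_i-s_l\ \ (i\neq l).
\]
\end{lemma}

\begin{proof}
We use induction on $k+p$. Such denominators are preserved by $\partial_\lambda$ and by the substitutions $T_1=T_2$ and $T_1=1/s_i$. In a difference quotient the factor $T_m-T_{m'}$ cancels. The factors $1-s_iT$ of $y$ cancel in (\ref{rec}), because the numerator vanishes at $P_i$. Homogeneity and symmetry are preserved term by term.
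\end{proof}

Let $m_k=-\partial_{t_2}E_k$, the coefficient of $\lambda^{-3}$ in $W_{k,1}$. For $k\geq2$ we have $S_{k,1}/y=O(\lambda^{-4})$. Hence (\ref{W11}) and (\ref{rec}) give
\begin{equation}\label{mk}
m_1=z\Big(1+\sum_is_i^2\Big)+2u\gamma\sum_is_i,\qquad
m_k=-\sum_i\frac{\lambda_i+u}{h'(\lambda_i)}\,S_{k,1}(P_i)\quad(k\geq2).
\end{equation}

We also need a classical fact about orientable maps \cite{ACKM,Ey}.
\begin{itemize}
\item[(O)] For $g\geq1$, $\Delta(\lambda)e_g$ is $\gamma^{1-4g}$ times a rational function of $T$ and of the Laurent coefficients of $h$ in $T$. Its denominator is a product of powers of $T\pm1$ and $h(\alpha_\pm)$.
\end{itemize}

\section{Formula for the leading pole of $W_{k,1}$ at a zero of $h$}

Let $\rho_i$ be the value of $R$ at $T=s_i$, and let $\kappa_i=\rho_ih'(\lambda_i)$ be the value of $dy/d\lambda$ there. In this section we prove that for $k\geq1$,
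\begin{equation}\label{pole}
W_{k,1}=(2k-3)!!\left(\frac2{\kappa_i}\right)^{k-1}\frac{1+O(\lambda-\lambda_i)}{(\lambda-\lambda_i)^{2k-1}}\qquad\text{as }T\to s_i ,
\end{equation}
where $(-1)!!=1$. Section 3.1 bounds the poles of all correlators. Section 3.2 identifies their leading parts with the correlators of a single Gaussian eigenvalue.

\subsection{A bound on the order}

Fix the potential. Place each variable $T_m$ near one of the points $s_l^{\pm1}$, with local coordinate $\eta_m=\lambda(T_m)-\lambda_l$. The order of a holomorphic germ is its lowest total degree in the $\eta_m$. The order of a quotient is the difference of the orders. We claim that for every such placement
\begin{equation}\label{ord1}
\ord W_{k,p}\geq4-2k-3p,\qquad(k,p)\neq(0,1).
\end{equation}
This holds for (\ref{W02}) and (\ref{W11}).

By lemma \ref{rat}, the denominators that vanish are, up to units, $\eta_m$ for a variable near some $s_l$, and $\eta_m-\eta_{m'}$ for variables near reciprocal points. The substitutions $T_1=T_2$ and $T_1=1/s_l$ take these to nonzero linear forms, so they do not lower the order. Differentiating, dividing by $\lambda-\mu$, and dividing by $y$ each lower it by at most one. By induction, every term of (\ref{S}) has order at least $5-2k-3p$. Now (\ref{rec}) gives (\ref{ord1}).

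\subsection{Comparison with one Gaussian eigenvalue}

Place all variables near $s_i$, and let $w_{k,p}$ be the homogeneous part of $W_{k,p}$ of degree $4-2k-3p$. It is a symmetric Laurent polynomial in the $\eta_m$. We have $w_{0,2}=0$ and $w_{1,1}=1/\eta$. For $k+p\geq3$, the lowest degree part of (\ref{rec}) says that
\begin{equation}\label{local}
\kappa_i\eta_1w_{k,p}-S_{k,p}[w]\quad\text{does not depend on }\eta_1 .
\end{equation}
Here $S[w]$ denotes (\ref{S}) with $w$ in place of $W$.

These properties determine $w_{k,p}$. Indeed, suppose two solutions agree for smaller $k+p$, and let $f$ be their difference. Then $\eta_1f$ is independent of $\eta_1$. By symmetry $\eta_1\cdots\eta_pf$ is constant. Its degree is $4-2k-2p<0$, so $f=0$.

Equation (\ref{master}) also holds for $N=1$ and formal perturbations of the potential $\kappa_i\eta^2/2$. Let $X$ be a formal centered Gaussian variable of variance $2\hbar/\kappa_i$. The $p$-point correlator of this model is $\hbar(2\hbar)^{1-p}$ times the joint cumulant of
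\[
(\eta_1-X)^{-1},\ \dots,\ (\eta_p-X)^{-1},
\]
expanded in powers of $X$. Its coefficient of $\hbar^k$ is symmetric and homogeneous of degree $4-2k-3p$. This coefficient vanishes for $k\leq0$, since a connected Wick pairing has at least $p-1$ pairs. It equals $1/\eta$ for $(k,p)=(1,1)$. The loop equations of the model give (\ref{local}), so these coefficients are the $w_{k,p}$. In particular
\[
\sum_{k\geq1}\hbar^kw_{k,1}=\hbar\,\mathbb E\,(\eta-X)^{-1},
\]
which proves (\ref{pole}).

\section{Independence of the $\te_k$, general polynomial potential}

A relation between generating functions gives a linear relation between their images under $\Delta(\lambda)$. We show that its highest poles cannot cancel at all the points $s_i$ when there are many of them.

\subsection{Poles of the derivatives}

Derivatives in $t_a$, $0\leq a\leq d$, are taken at fixed $\lambda$. The function $q_a=R\,\partial_{t_a}y$ is a polynomial in $\lambda$. By (\ref{y}), $q_0=-2$, and for $a\geq1$, $q_a$ is the polynomial part of $a\lambda^{a-1}R$. Thus $q_a$ has degree $a$ and its coefficients depend only on $u,z$. Differentiating $y(\lambda_i)=0$ gives
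\[
\partial_{t_a}\lambda_i=-\frac{q_a(\lambda_i)}{\rho_i\kappa_i}.
\]

Let $f$ be an orientable function whose derivatives involve only $t_0,\dots,t_d$. By (O) and the formula for $W_{0,1}$, the function $\Delta(\lambda)f$ is rational in $T$ and regular at every $s_i$. In particular (\ref{pole}) also holds for $\Delta(\lambda)\te_k$.

Give the triple $(k,l,m)$ the weight $e=2(k-1)+l+m$, and put $\omega_i=\rho_i^2\kappa_i=\rho_i^3h'(\lambda_i)$. Differentiating (\ref{pole}), we find that as $T\to s_i$,
\begin{equation}\label{dpole}
\Delta(\lambda)\,\partial_{t_a}^l\partial_{t_b}^m\te_k=C_{k,l,m}\,\frac{\omega_i^{k-1}q_a(\lambda_i)^lq_b(\lambda_i)^m}{(\rho_i\kappa_i)^{e}\,(\lambda-\lambda_i)^{e+1}}+O\big((\lambda-\lambda_i)^{-e}\big),
\end{equation}
where $C_{k,l,m}$ is a nonzero number.

\subsection{Proof of Theorem \ref{T1}}

The generic rank of $DF$ is bounded and nondecreasing in $d$. Choose $d\geq2\nu+2$ so large that this rank has reached its final value, and that all indices occurring in $F,G$ are at most $d$.

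Among triples of a given weight, the polynomials $\omega^{k-1}q_a(\lambda)^lq_b(\lambda)^m$ in $(\lambda,\omega)$ are linearly independent, because $\deg q_a\neq\deg q_b$. At most $\nu$ of them come from $G$. Their vectors of values at $\nu$ generic points of $\C^2$ are therefore linearly independent.

For fixed $u,\gamma$, Hermite interpolation provides a polynomial $h$ of degree $d-2\geq2\nu$ for which $(\lambda_i,\omega_i)$, $1\leq i\leq\nu$, are these generic points. So for each weight, some maximal minor of the matrix of values is a nonzero rational function of $(u,\gamma,c,s)$. By the openness noted in section 2.2, all these minors are nonzero at a generic small potential of degree $d$.

At such a potential, consider the gradients of $F$ and $G$ with respect to $x$ and all the $t_j$, including those with $j>d$. A linear relation between the gradients gives the same relation between the images under $\Delta(\lambda)$. This relation holds identically in $T$. Suppose some member of $G$ occurs in it, and let $e$ be the largest weight that occurs. Take the coefficient of $(\lambda-\lambda_i)^{-e-1}$ at $T=s_i$ for $i=1,\dots,\nu$. By (\ref{dpole}) we get a nontrivial linear relation between the vectors of values, which is impossible.

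Hence the infinite Jacobian matrix of $(F,G)$ has a minor of size $\operatorname{rank}DF+\nu$ that is a nonzero power series. This minor uses finitely many columns. It is therefore a nonzero minor of the finite Jacobian matrix in every sufficiently large degree. The opposite inequality of ranks is trivial. \qed

\subsection{Justification of formula (\ref{three})}

Let $\mathcal X=\partial_{t_1}+\frac12(\lambda-u)\partial_x$. Since $q_1=\lambda-u$, we have $\mathcal Xy=0$. The expansion of $y$ at $\alpha_\pm$ then shows that $\mathcal X(\lambda-\alpha_\pm)$ is divisible by $\lambda-\alpha_\pm$. Near $T=\pm1$, the function $\Phi-\frac14\log(\lambda-\alpha_\pm)$ is analytic in $\sqrt{\lambda-\alpha_\pm}$ and the parameters. So $\mathcal X\Phi$ is regular on $1\leq|T|\leq\infty$.

Apply $\mathcal X$ to (\ref{WH}) and compare Fourier coefficients on $|T|=1$. With $J=\log(c\gamma)$ this gives
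\[
\mathcal X\Phi=-\frac12\partial_{t_1}J-\frac{\gamma}{2T}\,\partial_xJ .
\]
We also have $\Phi=\sum_jj^{-1}\lambda^{-j}\partial_{t_j}\te_1$. The coefficients of $\lambda^0$ and $\lambda^{-1}$ yield
\[
\partial_x\partial_{t_1}\te_1=-\partial_{t_1}J,\qquad
4\partial_{t_1}^2\te_1+\partial_x\partial_{t_2}\te_1-2u\,\partial_x\partial_{t_1}\te_1=-2z\,\partial_xJ .
\]
Eliminating $J$ proves (\ref{three}).

\section{The equilibrium measure for regular maps}

From now on $x=1$ and $U=\frac12\lambda^2+t\lambda^j$. By (\ref{gf}), $\xi=-jt$ for even $j$ and $\xi=(jt)^2$ for odd $j$. Inserting a bivalent vertex in an edge shows that $r_k=-\partial_{t_2}\te_k$, except that for $k=1$ the right side has an extra constant term $1$.

Put $v=u/\gamma$, $\tau=-jt\gamma^{j-2}$ and $h_\pm=h(\alpha_\pm)$. Let $A_p(v)$ be the constant term of $(v+T+T^{-1})^p$. Condition (\ref{y}) becomes
\begin{equation}\label{planar}
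v=\tau A_{j-1},\qquad \frac1z=1-\frac\tau2(A_j-vA_{j-1}),\qquad h=1-\tau\sum_{p=0}^{j-2}A_p\,(\lambda/\gamma)^{j-2-p}.
\end{equation}
For even $j$ we have $v=0$ and $\xi=\tau z^{-n}$, and we set $w=\tau$. For odd $j$ we have $\xi=\tau^2z^{-n}$, and we set $w=v^2$. In both cases $z$ and $\xi$ are rational in $w$. This is the planar curve of \cite{EW}. We prove the properties of it that will be used.

\begin{lemma}\label{base}
\begin{enumerate}
\item[(a)] The function $\xi(w)$ has degree $D$. It has a simple zero at $0$, and its other zeros have multiplicities divisible by $n$.
\item[(b)] Where $\xi\neq0,\infty$, the critical points of $\xi(w)$ are the zeros of $h_+h_-$, and each has ramification index $2$. For even $j$ there is one. For odd $j$, $A_{j-1}^2h_+h_-$ is a squarefree polynomial of degree $j-1$ in $w$.
\item[(c)] Where $\xi\neq0,\infty$, a zero of $h$ other than $\alpha_\pm$ has multiplicity at most $3$.
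\item[(d)] There is a critical point $w_c$ with $v\geq0$ and $\tau,z>0$, at which $h_+=0$ and all zeros of $h$ are simple. For odd $j$ we have $h_-\neq0$ there.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $R\,(\lambda y'-(j-1)y)$ is a polynomial in $\lambda$. Expanding at infinity by (\ref{y}), we find
\begin{equation}\label{Q}
R\,(\lambda y'-(j-1)y)=2j-(j-2)(\lambda^2-u\lambda-2z).
\end{equation}
The right side is quadratic, which proves (c). Evaluating at $\alpha_\pm$ gives
\begin{equation}\label{hpm}
(2\pm v)h_\pm=j/z-(j-2)(1\pm v).
\end{equation}
For even $j$ we have $\xi=w\big(1-\binom{2n+1}nw\big)^n$ and $d\log\xi/d\log w=zh_+$. This proves (a) and (b) in that case.

Let $j$ be odd. The $A_p$ are rescaled Legendre polynomials, and satisfy
\begin{equation}\label{leg}
A_p'=pA_{p-1},\qquad pA_p=(2p-1)vA_{p-1}+(p-1)(4-v^2)A_{p-2}.
\end{equation}
The polynomial $A=A_{j-1}$ is even and positive on $\mathbb R$. Its zeros are simple, since otherwise (\ref{leg}) would force $A_0$ to vanish. Put $\beta=1-vA'/A$. From (\ref{planar}), (\ref{hpm}) and (\ref{leg}) with $p=j$ and $p=j-1$, we get
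\[
\frac jz=n+2\beta-\frac{v^2}2(\beta+n),\qquad h_\pm=\beta\mp\frac v2(\beta+n),\qquad v(4-v^2)\beta'=4(h_+h_--\beta).
\]
Thus each of $1/z$, $h_+$, $h_-$ has simple poles at the $j-1$ zeros of $A$ and no other finite poles. By (\ref{planar}), each equals $1$ at $v=0$ and $-n$ at $v=\infty$. Since $\xi=wA^{-2}z^{-n}$, part (a) follows.

Next, $jv(1/z)'=2h_+h_--2\beta-v^2(\beta+n)$, and so
\[
\frac{d\log\xi}{d\log v}=2\beta+nzv\,(1/z)'=2z\,h_+h_- .
\]
The functions $h_+$ and $h_-$ have no common zero, for it would satisfy $\beta=v=0$. To finish (b) it remains to show that the zeros of $h_+$ are simple. At such a zero $(2-v)\beta=nv$, and the equation for $\beta'$ gives
\[
(4-v^2)\,h_+'=-n(4+v).
\]
So we only need $h_+(-4)\neq0$. With $p=j-1$ we have $h_+(-4)=2p+1-12pA_{p-1}(4)/A_p(4)$. The bound $A_p(4)/A_{p-1}(4)\leq12p/(2p+1)$ holds for $p=1$. If it holds for $p-1$, then (\ref{leg}) gives
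\[
A_p(4)/A_{p-1}(4)\leq3(2p-1)/p<12p/(2p+1).
\]
Hence $h_+(-4)<0$.

For (d), $h_+$ has a zero with $\tau>0$ if $j$ is even, and a zero with $v>0$ if $j$ is odd. There $z>0$ by (\ref{hpm}). By (\ref{planar}), $1-h$ has nonnegative coefficients. So $h'(\alpha_+)<0$, and $h$ has no zero in the disc $|\lambda|<\alpha_+$. The roots of the quadratic in (\ref{Q}) are $\alpha_+$ and $-2\gamma$, so a multiple zero of $h$ could only lie at $-2\gamma$ or $\alpha_-$. For odd $j$ both points are in the disc. For even $j$ they coincide, and the zero there is simple by symmetry.
\end{proof}

\section{Expansion of $m_k$ at the critical point}

Work near $w_c$. For each zero of $h$, choose either of the two values of $T$ above it as $s_i$. For even $j$ we require the chosen set to be invariant under $s\mapsto-s$. Lemma \ref{rat} defines $W_{k,p}$ and $m_k$ for every such choice. Let $s_1=e^{-\delta}$ be the value tending to $1$. By lemma \ref{base}, $\delta^2$ is a local coordinate on the $w$-line. We will prove that for $k\geq2$,
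\begin{equation}\label{edge}
m_k=\Lambda\,\delta^{6-5k}\big(C_k+C_k'\,\Gamma\delta+O(\delta^2)\big),\qquad
\Gamma=-\frac{j-1}2+\frac12\sum_{i\geq2}\frac{1+s_i}{1-s_i}\bigg|_{\delta=0}.
\end{equation}
Here $\Lambda\neq0$ depends only on $j$ and $k$, while $C_k,C_k'$ depend only on $k$. Moreover
\begin{equation}\label{nonzero}
C_k\neq0\ \text{ for odd }k,\qquad C_k'\neq0\ \text{ for even }k .
\end{equation}
The leading term is the familiar double scaling limit (see \cite{GM}). For even $k$ it does not detect the sign of $\delta$, which is why we need the second term. Sections 6.1 and 6.2 justify (\ref{edge}), and section 6.3 justifies (\ref{nonzero}).

\subsection{A bound on the order}

Place each variable near the limit of one of the points $P_i$. Call it an \emph{edge variable} if that limit is $\pm1$, and in that case write $T=\pm e^\zeta$. The value $-1$ occurs only for even $j$. In this section, order means lowest total degree in $\delta$ and the coordinates $\zeta$. The other variables have weight zero.

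By lemmas \ref{rat} and \ref{base}(d), the denominators that vanish are, up to units, $\delta$, $\zeta_m$, $\zeta_m+\delta$ and $\zeta_m+\zeta_{m'}$. The substitutions in (\ref{S}) and (\ref{rec}) leave each of these with order one, so they do not lower orders. The operator $\partial_\lambda$ lowers the order by at most $2$ in an edge variable, and does not lower it otherwise. The function $y$ has order $3$ in an edge variable and $0$ otherwise. The difference $\lambda-\mu$ has order $2$ if both variables are at the same edge, and $0$ otherwise. The $\ell_i$ are holomorphic.

If $e$ of the $p$ variables are edge variables, we claim that
\begin{equation}\label{ord2}
\ord W_{k,p}\geq B:=10-5k-5p-2e,\qquad \ord S_{k,p}\geq B+3 ,
\end{equation}
the first for $k+p\geq2$ and the second for $k+p\geq3$. The first bound holds for (\ref{W02}) and (\ref{W11}).

By induction, the first three terms of (\ref{S}) have order at least $B+3$ if $\lambda$ is an edge variable, and at least $B+5$ otherwise. In the last term, the correlators have order at least $B+5$, and at least $B+7$ if both $\lambda$ and $\mu$ are edge variables. This gives the bound for $S_{k,p}$. If $\lambda$ is an edge variable, the numerator of (\ref{rec}) has order at least $B+3$, and $y$ has order $3$. Otherwise the numerator has order at least $B+1$, and $y$ has order $0$. This proves (\ref{ord2}).

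\subsection{The two leading orders}

By homogeneity we may scale $\gamma$ to $1$. Place all variables near $T=1$, and write $O_2$ for a holomorphic germ of order at least $2$. Let $\chi\neq0$ be the limit of $h'(\lambda_1)$. Then
\begin{gather*}
y=2\chi\zeta(\zeta^2-\delta^2)(1+O_2),\qquad \partial_\lambda=\frac{1+O_2}{2\zeta}\,\partial_\zeta,\qquad \lambda(T_1)-\lambda(T_2)=(\zeta_1^2-\zeta_2^2)(1+O_2),\\
\ell_1=1+O_2,\qquad\ell_i=O_2\ \ (i\geq2),\qquad W_{0,2}=\frac{1+O_2}{4\zeta_1\zeta_2(\zeta_1+\zeta_2)^2}.
\end{gather*}
Also, up to terms of order at least $0$,
\begin{equation}\label{W11edge}
W_{1,1}=\frac1{T-T^{-1}}\Big(\frac1{T^2-1}+\sum_i\frac{s_i}{T-s_i}\Big)\equiv\frac1{2\zeta}\Big(\frac1{2\zeta}+\frac1{\zeta+\delta}+\Gamma\Big).
\end{equation}

Let $\widehat W_{k,p}$ solve the recursion (\ref{rec}) with every $O_2$ deleted, starting from the right side of (\ref{W11edge}). By (\ref{ord2}) and induction, $W_{k,p}-\widehat W_{k,p}$ has order at least $B+2$, and the corresponding error in $S_{k,p}$ has order at least $B+5$.

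The function $\chi^{k+p-2}\widehat W_{k,p}$ is a polynomial in $\Gamma$. Its coefficient of $\Gamma^l$ is a rational function of the $\zeta_m$ and $\delta$, homogeneous of degree $B+l$, which depends only on $k,p,l$. Therefore
\[
S_{k,1}(P_1)=\chi^{2-k}\delta^{6-5k}\big(C_k+C_k'\,\Gamma\delta+O(\delta^2)\big)
\]
with universal constants $C_k,C_k'$.

Insert this in (\ref{mk}). The coefficient $(\lambda_1+u)/h'(\lambda_1)$ is a nonzero constant plus $O(\delta^2)$, and so is the scale factor $\gamma$. For even $j$ the zero $-\lambda_1$ contributes the same amount by symmetry. The remaining zeros contribute $O(\delta^{8-5k})$ by (\ref{ord2}). This proves (\ref{edge}).

\subsection{Justification of formula (\ref{nonzero})}

The constants are universal, so we may take $j=3$. Then $\xi=w(2-w)/(2+w)^3$. As $w$ increases from $0$ to $w_c=4-2\sqrt3$, $\xi$ increases to $\xi_c=1/(12\sqrt3)$, and $\xi_c-\xi\asymp\delta^4$.

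We use Gao's theorem \cite[Theorem 1]{G91}, also proved in \cite[Proposition 1]{Be}. In dual form it says that the number of rooted $3$-regular maps with $2\nu$ vertices on the surface with $k$ crosscaps is asymptotic to a positive constant times $\nu^{5(k-2)/4}(12\sqrt3)^\nu$.

For odd $k\geq3$ it follows that $m_k=r_k\asymp(\xi_c-\xi)^{(6-5k)/4}$. Thus $C_k\neq0$.

Let $k$ be even. The operator $\partial_x$ weights each map by its number of faces, which is $\nu+O(1)$. So Gao's theorem gives
\begin{equation}\label{dx}
\partial_xm_{k-1}\asymp(\xi_c-\xi)^{(7-5k)/4}\asymp|\delta|^{7-5k}.
\end{equation}
Equation (\ref{master}) does not contain $x$ explicitly, so it is preserved by the shift $x\mapsto x+\theta\hbar$. The shifted correlators are
\[
W^\theta_{k,p}=\sum_{l=0}^k\frac{\theta^l}{l!}\,\partial_x^lW_{k-l,p}.
\]
For $k+p\geq3$ they are $O(\lambda^{-2})$, so they obey (\ref{rec}) and the second formula of (\ref{mk}). The only change in the initial data is $W^\theta_{1,1}=W_{1,1}+\theta/R$.

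The proofs of lemma \ref{rat} and of (\ref{edge}) therefore apply, with $\Gamma$ replaced by $\Gamma+\theta$. If $C_k'$ were zero, we would have $m_k^\theta-m_k=O(\delta^{8-5k})$ for every $\theta$. This is a polynomial in $\theta$ of degree at most $k$, so its linear coefficient $\partial_xm_{k-1}$ would satisfy the same bound. That contradicts (\ref{dx}).

\section{Degree and genus of $r_k$ for regular maps}

We now prove Theorem \ref{T2}. Section 7.1 shows that $r_k$ generates a field of degree $2^n$ over $\C(w)$, the same for all $k$. Section 7.2 shows that $w\in\C(\xi,r_k)$. Together with lemma \ref{base}(a), these give parts (i) and (ii). Section 7.3 proves parts (iii) and (iv).

\subsection{The conjugates of $r_k$}

For odd $j$ put $K=\C(v)$ and $\sigma_i=s_i$. For even $j$ put $K=\C(w)$, and let $\sigma_i=s_i^2$, with one index for each pair $\pm s_i$. The $\sigma_i^{\pm1}$, $1\leq i\leq n$, are the roots of a reciprocal polynomial over $K$, namely $h$ written in $T$ or $T^2$. Its Galois group acts on them by signed permutations. By a \emph{flip} we mean a substitution $\sigma_i\mapsto\sigma_i^{\epsilon_i}$ with $\epsilon\in\{\pm1\}^n$.

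At $t=0$, $\tau$ is a local parameter for $K$, and (\ref{planar}) gives $\sigma_i^n\sim\tau$. The local monodromy there permutes $\sigma_1,\dots,\sigma_n$ in one cycle. By lemma \ref{base}, the local monodromy at $w_c$ inverts one $\sigma_i$ and fixes the others. So the Galois group contains every flip. The field $L$ generated over $K$ by the symmetric functions of $\sigma_1,\dots,\sigma_n$ thus has degree $2^n$.

We have $c\prod(-s_i)=-\tau$, so $m_k\in L$ by lemma \ref{rat}. By (O), $m_k-r_k\in K$.

\begin{lemma}\label{gen}
For every $k\geq1$ we have $K(r_k)=L$.
\end{lemma}

\begin{proof}
Let $m_k^{(\epsilon)}$ be the image of $m_k$ under the flip $\epsilon$, and let
\[
\Sigma=2^{-n}\sum_\epsilon\epsilon_1\,m_k^{(\epsilon)},
\]
where $\sigma_1$ is the root tending to $1$ at $w_c$. Inverting $\sigma_1$ changes the sign of $\delta$ and fixes $\Gamma$. Inverting another $\sigma_i$ changes the sign of its terms in $\Gamma$. So the average of $\Gamma$ over all flips is $-(j-1)/2$. For $k\geq2$, (\ref{edge}) and (\ref{nonzero}) give
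\[
\Sigma\sim\Lambda C_k\,\delta^{6-5k}\quad(k\text{ odd}),\qquad
\Sigma\sim-\frac{j-1}2\Lambda C_k'\,\delta^{7-5k}\quad(k\text{ even}).
\]
For $k=1$, (\ref{mk}) shows that $\Sigma$ is a nonzero multiple of $z(s_1-s_1^{-1})(s_1+s_1^{-1}+2v)$. In every case $\Sigma\neq0$.

A flip $\epsilon$ multiplies $\Sigma$ by $\epsilon_1$. If it fixes $m_k$, it also fixes $\Sigma$, because flips commute. So $\epsilon_1=1$. The cycle at $t=0$ fixes $m_k$, so the set of flips fixing $m_k$ is invariant under cyclic permutation. Hence only the trivial flip fixes $m_k$, and $m_k$ has $2^n$ distinct conjugates.
\end{proof}

Put $\mathcal F=\C(w,r_k)$. For even $j$ this is $L$. For odd $j$, $r_k$ is a power series in $v^2$, so $L=\mathcal F\oplus v\mathcal F$ and $\mathcal F=L\cap\C((v^2))$. In both cases $\mathcal F$ is independent of $k$ and has degree $2^n$ over $\C(w)$.

For odd $j$, the element $c\prod(1-s_i^2)$ of $L$ has square $h_+h_-=1+O(w)$. It is therefore a power series in $w$, and
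\begin{equation}\label{sqrt}
\sqrt{h_+h_-}\in\mathcal F .
\end{equation}

\subsection{Eliminating the planar parameter}

Let $\xi_c=\xi(w_c)$. Fix a generic base point in the $\xi$-plane, and consider the branches of the pair $(w,r_k)$ there. Continue a branch along a path to $\xi_c$ that avoids the other branch values. We claim that
\begin{equation}\label{four}
w\text{ arrives at a critical point}\iff r_k\text{ has ramification index divisible by }4\text{ at }\xi_c .
\end{equation}

Suppose $w$ arrives at a critical point. Every place of $\mathcal F$ above it has even index over $\C(w)$. For even $j$ this holds because the local monodromy is a nontrivial flip. For odd $j$ it follows from (\ref{sqrt}) and lemma \ref{base}(b). So the index of $\mathcal F$ over $\C(\xi)$ is divisible by $4$. This index is the least common multiple of the indices of $w$ and $r_k$, and that of $w$ is $2$. Thus the index of $r_k$ is divisible by $4$.

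Suppose instead that $w$ arrives at a noncritical point. Then $h_+h_-\neq0$, so each $s_i$ is an analytic function of $\lambda_i$ and $\xi$. By lemma \ref{base}(c), each $\lambda_i$ has index at most $3$. So the index of $r_k$ divides $6$. This proves (\ref{four}).

For $j=4$, (\ref{four}) shows that $r_k$ has degree at least $4=[\mathcal F:\C(\xi)]$, and we are done. For $j\neq4$, the fiber over $\xi_c$ contains a noncritical point. Indeed, critical points account for $2<D$ of its multiplicity when $j$ is even, and for at most $2(j-1)<D$ when $j\geq5$ is odd. For $j=3$ the degree $D$ is odd.

Call two branches of $w$ equivalent if they arrive at critical points along exactly the same paths to $\xi_c$. This relation is invariant under monodromy, and we have just seen that it has more than one class.

The monodromy group of $\xi(w)$ is primitive. For otherwise $\xi=f_1\circ f_2$ with both degrees greater than $1$. Then $f_1$ has a simple zero at $f_2(0)$, so $f_2$ and $\xi$ have the same multiplicities on the fiber of $f_2$ through $0$. Lemma \ref{base}(a) gives $\deg f_2\equiv D\equiv1\pmod n$, and hence $\deg f_1\equiv1\pmod n$. This forces $D\geq(n+1)^2$, which is false.

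So the equivalence classes are single branches. By (\ref{four}), two branches of $(w,r_k)$ with the same $r_k$ have the same $w$. Therefore $w\in\C(\xi,r_k)$ and $\mathcal F=\mathcal F_j$.

\subsection{Calculation of the genus}

Let $j$ be odd. By (\ref{sqrt}) and lemma \ref{base}(b), $\mathcal F_j$ contains a quadratic extension of $\C(w)$ with $j-1$ branch points. That extension has genus $(j-3)/2$. For $j=3$ it is all of $\mathcal F_j$.

Let $j$ be even. Put $X=\lambda^2/z=\sigma+2+\sigma^{-1}$, where $\sigma=T^2$. Then
\[
h=1-wH(X),\qquad H(X)=\sum_{i=0}^n\binom{2i}iX^{n-i}.
\]
Comparing coefficients gives
\[
X(X-4)H'+(4n+2-nX)H=(4n+2)\binom{2n}n .
\]
At the roots of $X(X-4)H'$, the function $H$ therefore agrees with a fixed M\"obius function of $X$, and it takes distinct nonzero values. Differentiating the identity shows that $X(X-4)H''=nH\neq0$ wherever $H'=0$. So there are $n+1$ distinct roots.

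Thus $\mathcal F_j/\C(w)$ is branched at $w=0$ and at $n+1$ other points. Its $2^n$ sheets are the sets $\{\sigma_1^{\epsilon_1},\dots,\sigma_n^{\epsilon_n}\}$, and the local monodromies act on them as follows.
\begin{itemize}
\item For $X=0$ and for $X=4$, one $\sigma_i$ is inverted. Each point gives $2^{n-1}$ transpositions.
\item For each of the $n-1$ roots of $H'$, two of the $\sigma_i$ are exchanged, after relabeling by a flip. Each point gives $2^{n-2}$ transpositions.
\item For $w=0$, the word $\epsilon$ is rotated. The number of cycles is the number of binary necklaces, $\mathcal N=\frac1n\sum_{m\mid n}\varphi(m)2^{n/m}$.
\end{itemize}
(This cover is an instance of Donagi's $n$-gonal construction \cite{Do}.) The Riemann--Hurwitz formula for its genus $g$ reads
\[
2g-2=-2^{n+1}+2\cdot2^{n-1}+(n-1)2^{n-2}+(2^n-\mathcal N),
\]
which is (\ref{genus}). The genus is $0$ for $n=1,2$. For $n\geq3$ it is positive, because $\mathcal N\leq2^{n-1}+1$. Part (iv) now follows from L\"uroth's theorem, and the proof of Theorem \ref{T2} is complete. \qed

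Finally, for $j=6$ the numbers $\sigma_i+\sigma_i^{-1}$ are the roots of $Y^2+6Y+14=1/\tau$. Put $q=-\sigma_1\sigma_2$. The sum of the roots gives $\sigma_1+\sigma_2=6q/(1-q)$, and their product gives (\ref{six}). Hence $\mathcal F_6=\C(q)$, and the expression for $r_1$ in section 1.4 follows from (\ref{mk}).

\begin{thebibliography}{99}
\bibitem{ACKM} J. Ambj{\o}rn, L. Chekhov, C. F. Kristjansen and Yu. Makeenko, Matrix model calculations beyond the spherical limit, Nucl. Phys. B 404 (1993).
\bibitem{AG} D. Arqu\`es and A. Giorgetti, Counting rooted maps on a surface, Theoret. Comput. Sci. 234 (2000).
\bibitem{BC} E. A. Bender and E. R. Canfield, The asymptotic number of rooted maps on a surface, J. Combin. Theory Ser. A 43 (1986).
\bibitem{Be} J. Bettinelli, A bijection for nonorientable general maps, Ann. Inst. Henri Poincar\'e D 9 (2022); arXiv:1512.02208.
\bibitem{BCD} V. Bonzom, G. Chapuy and M. Do{\l}\k{e}ga, Enumeration of non-oriented maps via integrability, Algebr. Comb. 5 (2022).
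\bibitem{BG} G. Borot and A. Guionnet, Asymptotic expansion of $\beta$ matrix models in the one-cut regime, arXiv:1107.1167.
\bibitem{BMS} A. Brini, M. Mari\~no and S. Stevan, The uses of the refined matrix model recursion, arXiv:1010.1210.
\bibitem{CE} L. Chekhov and B. Eynard, Matrix eigenvalue model: Feynman graph technique for all genera, arXiv:math-ph/0604014.
\bibitem{CDO} N. K. Chidambaram, M. Do{\l}\k{e}ga and K. Osuga, $\mathfrak b$-Hurwitz numbers from refined topological recursion, arXiv:2412.17502.
\bibitem{DL} M. Do{\l}\k{e}ga and M. Lepoutre, Blossoming bijection for bipartite pointed maps and parametric rationality of general maps of any surface, arXiv:2002.07238.
\bibitem{Do} R. Donagi, The fibers of the Prym map, Contemp. Math. 136 (1992).
\bibitem{EW} N. M. Ercolani and P. Waters, A PDE approach to the combinatorics of the full map enumeration problem: exact solutions and their universal character, arXiv:1907.08026.
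\bibitem{Ey} B. Eynard, \emph{Counting Surfaces}, Birkh\"auser, 2016.
\bibitem{G91} Z. Gao, The number of rooted triangular maps on a surface, J. Combin. Theory Ser. B 52 (1991).
\bibitem{G93} Z. Gao, The number of degree restricted maps on general surfaces, Discrete Math. 123 (1993).
\bibitem{GM} S. Garoufalidis and M. Mari\~no, Universality and asymptotics of graph counting problems in non-orientable surfaces, arXiv:0812.1195.
\bibitem{KO} O. Kidwai and K. Osuga, Quantum curves from refined topological recursion: the genus 0 case, Adv. Math. 432 (2023).
\bibitem{vdL} J. van de Leur, Matrix integrals and the geometry of spinors, J. Nonlinear Math. Phys. 8 (2001).
\bibitem{Ma} O. Marchal, One-cut solution of the $\beta$-ensembles in the Zhukovsky variable, arXiv:1105.0453.
\bibitem{W1} P. Waters, Valence independent formula for the equilibrium measure, arXiv:1410.8150.
\bibitem{W2} P. Waters, Solution of the string equations for asymmetric potentials, arXiv:1506.06824.
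\end{thebibliography}

\end{document}
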